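\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\title{\bf Min-max-of-quadratics representations for state constrained differential games, without a curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A min-max-of-quadratics representation is developed for the value functions of a class of zero-sum differential games. The class includes linear regulators with bounded controls, bounded disturbances, and a fixed number of quadratic state constraints, convex or not. Accuracy $\eps$ is attained with at most $\exp\exp(C\eps^{-9})$ quadratics in every state dimension. For fixed $\eps$, these are computable in time nearly linear in the size of the data. The representation is obtained by showing that every finite family of matrices has many approximate orthogonal symmetries. It is further shown that, under the exponential time hypothesis, every algorithm that is polynomial in the dimension must be doubly exponential in a power of $1/\eps$.
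\end{abstract}

\section{Introduction}

Unconstrained linear quadratic regulators and games are solvable in high dimensions because their value functions are quadratic. Once state constraints are imposed, the Riccati equation is replaced by a Hamilton-Jacobi-Bellman or Isaacs equation. Solving the latter on a grid, as in \cite{MBT:05}, has a cost that is exponential in the state dimension.

Dower, McEneaney, and Cantoni \cite{DMC:19} showed that part of the quadratic structure survives a constraint. They write a convex barrier $\Phi(|x|^2)$ as a supremum of quadratics, and deduce that the value function is a supremum of Riccati solutions, indexed by a scalar function of time. McEneaney's method for switched problems \cite{M:07} uses a similar representation, and has a cost that is cubic in the dimension and exponential in a power of $1/\eps$, where $\eps$ is the accuracy \cite{Q:14}. In both cases the optimization over the index is exchanged with the optimization over the control. This is justified by convexity in the first case, and by both optimizations being suprema in the second. Neither justification applies to a regulator that must avoid an obstacle while reacting to a disturbance. The question raised is whether the remaining feature of \cite{DMC:19}, namely that the nonlinearity acts through a few quadratic forms, is by itself sufficient to remove the curse of dimensionality.

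In this paper, that question is answered affirmatively. Two-player differential games are considered in which the dynamics and the payoff are nonlinear only through a fixed number of quadratic functions. The matrices involved are bounded but otherwise arbitrary. No convexity, low rank, commutativity, or smallness of the horizon is assumed. It is shown in Theorem \ref{thm:main} that the value function is within $\eps$ of a minimum of maxima of $\exp\exp(C\eps^{-9})$ quadratics, in which $C$ is independent of the dimension $n$. For fixed $\eps$, these quadratics are found using $O(\log n)$ matrix-vector products and vector operations. The double exponential makes this a statement about complexity rather than a practical method, but it cannot be removed. It is shown in Theorem \ref{thm:hard} that the problem is NP-hard already at an accuracy of order $(\log n)^{-15}$.

Underlying the representation is a fact about matrices, given in Theorem \ref{thm:cover}. A generic pair of matrices commutes with no orthogonal matrix other than $\pm I$. Nevertheless, every finite family of matrices \emph{almost} commutes with so many orthogonal matrices that any vector in the unit ball can be moved close to one of a fixed list of vectors. The length of this list is independent of $n$. These approximate symmetries nearly preserve the game, so each player need only consider the listed moves.

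Relevant prior works fall into three groups. The first concerns representations by quadratics. The game of \cite{DMC:19} is extended to infinite horizons in \cite{BD:19}. It is shown in \cite{GMQ:11} that of order $\eps^{-n/2}$ quadratics are needed in a supremum if they share a Hessian, and min-max expansions for dynamic games appear in \cite{M:09}. Ellipsoidal bounds \cite{KV:14} and semidefinite relaxations \cite{GAPT:26} scale well with the dimension, but need not be tight for the problems considered here. The second group concerns Hopf formulas and characteristics \cite{DO:16,CDOY:19}, whose difficulties with Isaacs equations are discussed in \cite{YD:17}. The third concerns static problems with a fixed number $p$ of quadratic functions, which are solvable exactly in $n^{O(p)}$ operations \cite{B:93,GP:05}. Those algorithms treat a single optimization, rather than alternating ones. No method with guaranteed accuracy and cost polynomial in $n$ appears to have been available for the present class of games.

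Several ideas in the proofs are borrowed. Lemma \ref{lem:exchange} is a quantitative form of Berg's gradual exchange \cite{Be:75}, built on a quasicentral cutoff in the sense of Arveson \cite{A:77}. Almost central unitaries are used for a related purpose in \cite{KOS:03}. Lemma \ref{lem:flat} is a finite dimensional relative of the convexity of essential numerical ranges \cite{LP:09}. The overall strategy parallels the evaluation of first order sentences on graphs of bounded degree \cite{S:96}.

The paper is organized as follows. The class of games is posed in Section \ref{sec:problem}, and approximate symmetries are developed in Section \ref{sec:symmetry}. They are applied in Section \ref{sec:representation} to obtain the representation and the algorithm. The lower bound is established in Section \ref{sec:hard}. An example and concluding remarks follow in Sections \ref{sec:example} and \ref{sec:conclusions}. Two standard arguments are deferred to appendices.

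Throughout, $|\cdot|$, $|\cdot|_\infty$, and $\|\cdot\|$ denote the Euclidean, maximum, and spectral norms. The closed unit ball of $\R^n$, $n\ge2$, is denoted by $\B$, and the orthogonal projection onto a subspace $E$ by $P_E$. The transpose, entrywise conjugate, and conjugate transpose of $M$ are $M'$, $\overline M$, and $M^*$, and $[M,N]\doteq MN-NM$. The semidefinite order is denoted by $\preceq$. A \emph{quadratic} is a polynomial of degree at most two. The symbol $C$ denotes positive constants that may change from line to line, and that never depend on $n$ or on the accuracy.

\section{State constrained differential games}
\label{sec:problem}

Fix $p\in\mathbb N$ and $L\ge1$. The state, control, and disturbance take values in $\R^n$, which can always be arranged by padding with zeros. Given $v=(x,u,w)\in\R^{3n}$, define $q(v)\in\R^p$ and $f(v)\in\R^n$ by
\begin{equation}
q_i(v)\doteq\langle v,Q_iv\rangle+\langle c_i,v\rangle,
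\qquad
f(v)\doteq\sum_{i=1}^p g_i(q(v))\,(A_iv+b_i).
\label{eq:data}
\end{equation}
Given a horizon $t$, an initial state $x\in\B$, and measurable inputs $u,w:[0,t]\to\B$, the trajectory and the payoff are defined by
\begin{equation}
\dot\xi_s=f(\xi_s,u_s,w_s),\quad \xi_0=x,
\qquad
J(x,u,w)\doteq\cG\big(s\mapsto q(\xi_s,0,0)\big).
\label{eq:dynamics}
\end{equation}
The data are assumed to satisfy the following properties:
\begin{equation}
\left\{
\begin{array}{rl}
\text{\it (i)} & t,\ \|Q_i\|,\ \|A_i\|,\ |b_i|,\ |c_i| \text{ are at most } L;\\
\text{\it (ii)} & g_i:\R^p\to[-L,L] \text{ is $L$-Lipschitz};\\
\text{\it (iii)} & \cG:C([0,t];\R^p)\to\R \text{ is $L$-Lipschitz in the sup norm}.
\end{array}
\right.
\label{eq:assumptions}
\end{equation}
The value function of interest is the lower value of Elliott and Kalton \cite{EK:72},
\begin{equation}
W(x)\doteq\inf_\alpha\,\sup_w\,J(x,\alpha[w],w),
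\label{eq:value}
\end{equation}
in which $\alpha$ ranges over nonanticipative strategies. The upper value is covered by negating $\cG$ and exchanging the players. By \eqref{eq:assumptions}, all trajectories remain in a ball on which $q$ and $f$ are bounded and Lipschitz, with constants that depend only on $p$ and $L$.

\begin{remark}
The class includes the following problems.
\begin{enumerate}
\item[\it (i)] \emph{Barrier regulators with disturbances.} Here $\dot\xi=A\xi+Bu+Dw$, the terminal cost is quadratic, and the running cost is $K|\xi|^2+\Phi(|\xi|^2)+\kappa|u|^2-\gamma^2|w|^2$. The running cost is accumulated in one additional state. The function $\Phi$ may be the truncated barrier of \cite{DMC:19}, or any other Lipschitz function.
\item[\it (ii)] \emph{Hard constraints.} With $\cG(y)\doteq\max_s\max_i(y_{i,s}-\beta_i)$, the value is the least violation of the constraints $q_i\le\beta_i$ that can be guaranteed against all disturbances. As $Q_i$ need not be positive semidefinite, ellipsoidal obstacles are allowed. Reach-avoid payoffs also satisfy \eqref{eq:assumptions}.
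\item[\it (iii)] \emph{Nonlinear and switched dynamics.} The gains $g_i$ admit Lur'e nonlinearities. They also allow either player to select a convex combination of finitely many linear models.
\end{enumerate}
\end{remark}

An \emph{operation} means a real arithmetic operation, a comparison, a square root, the drawing of a random bit, or an evaluation of $g_i$, or of $\cG$ on a piecewise affine path. The size $S$ of the data is $n$ plus the number of nonzero entries in the matrices involved.

\section{Approximate symmetries}
\label{sec:symmetry}

Fix a list $\cM=(M_1,\dots,M_m)$ of real $n\times n$ matrices of norm at most one, closed under transposition. In this section, constants depend only on $m$. Given a subspace $E$, an orthogonal matrix $U$ is called an \emph{$\eta$-symmetry of $(\cM,E)$} if
\[
\|[U,M]\|\le\eta\quad\forall\,M\in\cM,
\qquad
|Uv-v|\le\eta\,|v|\quad\forall\,v\in E.
\]
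For a word $\omega$ in the letters $1,\dots,m$, let $|\omega|$ denote its length and $M_\omega$ the corresponding product. The empty word gives the identity.

Fix $\eta\in(0,1)$, and define
\[
\tau\doteq\frac{4\pi\sqrt{2m}}{\eta},\qquad
\lambda_1\doteq\frac{\eta^2}{16},\qquad
\lambda_0\doteq\lambda_1e^{-\tau},\qquad
\delta\doteq\tfrac12\sqrt{\lambda_0\lambda_1}.
\]
Let $k$ be the least integer with $2^{-k}\le\lambda_0\lambda_1/128$. Let $R$ be the number of words of length at most $k$, and set $\sigma\doteq\delta/(22\sqrt R)$. Note that $R$ and $1/\sigma$ are at most $e^{C/\eta}$. The hull of a subspace $E$, and the moments of a symmetric matrix $X$, are defined by
\[
\widehat E\doteq\sum_{|\omega|\le k}M_\omega E,
\qquad
\mu(X)\doteq\big(\tr M_\omega X\big)_{|\omega|\le k}\in\R^R.
\]

\subsection{Exchange of two vectors}

The first lemma applies to two vectors that have nearly equal moments and nearly vanishing cross moments. Both conditions are expressed by one complex inequality.

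\begin{lemma}
\label{lem:exchange}
Given a subspace $E$ and $y,\tilde y\perp\widehat E$ with $|y|,|\tilde y|\le2$, suppose that $\zeta\doteq y+i\tilde y$ satisfies $|\zeta'M_\omega\zeta|\le\delta$ for all $|\omega|\le k$. Then, there exists an $\eta$-symmetry $U$ of $(\cM,E)$ with $|Uy-\tilde y|\le\eta$.
\end{lemma}

\begin{proof}
\emph{[Gramian]} Define the Hermitian matrix
\[
\Gamma\doteq\sum_\omega(2m)^{-|\omega|}\,M_\omega\,\zeta\zeta^*M_\omega'
=\zeta\zeta^*+\frac1{2m}\sum_{l=1}^mM_l\,\Gamma M_l',
\]
which is the reachability Gramian of a bilinear system. The sum is over all words, and converges because those of length $j$ have total weight $2^{-j}$.

Fix $\lambda>0$ and $M\in\cM$, and set $G\doteq\Gamma+\lambda I$. As $M'\in\cM$, both $MGM'\preceq2mG$ and $M'GM\preceq2mG$. Hence, the entire function $z\mapsto G^zMG^{-z}$ has norm at most $\sqrt{2m}$ on the lines $\operatorname{Re}z=\pm\frac12$. It is bounded between these lines, so the three lines theorem gives the same bound there. Cauchy's estimate for its derivative at $z=0$ yields
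\begin{equation}
\|[\log(\Gamma+\lambda I),M]\|\le2\sqrt{2m}\qquad\forall\,\lambda>0.
\label{eq:log}
\end{equation}

\emph{[Cutoff]} Define $\Pi\doteq\psi(\Gamma)$, where
\[
\psi(r)\doteq1-\frac1\tau\log\frac{r+\lambda_1}{r+\lambda_0}
=\frac1\tau\log\frac{1+r/\lambda_0}{1+r/\lambda_1}\in[0,1],\qquad r\ge0.
\]
By \eqref{eq:log}, $\|[\Pi,M]\|\le4\sqrt{2m}/\tau=\eta/\pi$. As $\tau\ge1$ and $\log(1+r)\le r$, the two expressions for $\psi$ give $r(1-\psi(r))^2\le\lambda_1$ and $\psi(r)^2\le r/\lambda_0$. Together with $\zeta\zeta^*\preceq\Gamma$, these imply that
\[
|\Pi\zeta-\zeta|^2\le\|(I-\Pi)\Gamma(I-\Pi)\|\le\lambda_1,
\qquad
|\Pi v|^2\le v^*\Gamma v/\lambda_0\quad\forall\,v\in\mathbb C^n.
\]
Meanwhile, by definition of $\Gamma$,
\[
v^*\Gamma v\le2\max_{|\omega|\le k}|v^*M_\omega\zeta|^2+2^{-k}|v|^2|\zeta|^2.
\]
For $v=\overline\zeta$, the right-hand side is at most $2\delta^2+64\cdot2^{-k}\le\lambda_0\lambda_1$. The same holds for a unit vector $v\in E$, as then $M_\omega'v\in\widehat E$ and the maximum vanishes. Consequently,
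\begin{equation}
|\Pi\zeta-\zeta|\le\eta/4,\qquad|\Pi\overline\zeta|\le\eta/4,\qquad|\Pi v|\le\eta|v|/4\quad\forall\,v\in E.
\label{eq:cutoff}
\end{equation}

\emph{[Rotation]} The matrix $H\doteq\Pi-\overline\Pi$ is Hermitian and has imaginary entries. Hence, $U\doteq\exp(-i\frac\pi2H)$ is real and orthogonal. As each $M\in\cM$ is real, $\|[U,M]\|\le\frac\pi2\|[H,M]\|\le\eta$. By \eqref{eq:cutoff}, $|H\zeta-\zeta|\le\eta/2$, and $|Hv|\le\eta|v|/2$ for $v\in E$. The spectral theorem thus yields
\[
|U\zeta+i\zeta|\le\tfrac\pi2|H\zeta-\zeta|\le\eta,
\qquad
|Uv-v|\le\tfrac\pi2|Hv|\le\eta|v|.
\]
The real part of $U\zeta+i\zeta$ is $Uy-\tilde y$, which completes the proof.
\end{proof}

\subsection{Moments attained by flat matrices}

The condition on cross moments can be dropped if the moments concerned are also attained by a matrix whose trace is spread over many directions.

\begin{lemma}
\label{lem:flat}
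Given a subspace $E$ and $\theta\in\R^R$, suppose that $X=\sum_jv_jv_j'$ satisfies
\begin{equation}
\ran X\perp\widehat E,\qquad\tr X\le1,\qquad\|X\|\le\sigma^2,\qquad|\mu(X)-\theta|\le4\sqrt R\,\sigma.
\label{eq:flat}
\end{equation}
Define $\cY\doteq\{y\perp\widehat E:\ |y|\le2,\ |\mu(yy')-\theta|_\infty\le7\sqrt R\,\sigma\}$. Then, the following hold:
\begin{enumerate}
\item[\it (i)] $\cY$ contains a vector of the form $\sum_j\pm v_j$; and
\item[\it (ii)] for any $y_1,y_2\in\cY$, there exists a $2\eta$-symmetry $U$ of $(\cM,E)$ with $|Uy_1-y_2|\le2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde y\doteq\sum_j\pm v_j$, with independent uniform signs, and note that $\tilde y\perp\widehat E$. Let $N_\omega$ be the symmetric part of $M_\omega$. Then, $\tilde y'N_\omega\tilde y$ has mean $\mu_\omega(X)$ and variance
\[
2\sum_{j\ne l}(v_j'N_\omega v_l)^2\le2\tr(N_\omega XN_\omega X)\le2\sigma^2.
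\]
Furthermore, $\mathbb E|\tilde y|^2\le1$, and $\mathbb E(y'N_\omega\tilde y)^2=y'N_\omega XN_\omega y\le4\sigma^2$ whenever $|y|\le2$.

\emph{(i)} By Markov's inequality, the events $|\tilde y|>2$ and $|\mu(\tilde y\tilde y')-\mu(X)|>3\sqrt R\,\sigma$ have probabilities at most $\frac14$ and $\frac29$. Outside both events, $\tilde y\in\cY$.

\emph{(ii)} Fix $y_1,y_2\in\cY$. For $r=1,2$, the event $\sum_\omega(y_r'N_\omega\tilde y)^2>16R\sigma^2$ has probability at most $\frac14$. The four probabilities sum to less than one, so some choice of signs avoids all four events. For that choice, $\zeta\doteq y_r+i\tilde y$ satisfies
\[
|\zeta'M_\omega\zeta|\le|y_r'N_\omega y_r-\tilde y'N_\omega\tilde y|+2|y_r'N_\omega\tilde y|\le(14+8)\sqrt R\,\sigma=\delta.
\]
Lemma \ref{lem:exchange} provides $\eta$-symmetries $U_r$ with $|U_ry_r-\tilde y|\le\eta$, and $U\doteq U_2'U_1$ is as required.
\end{proof}

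Matrices satisfying \eqref{eq:flat} are sought greedily, for targets $\theta$ in the grid $\Theta\doteq\sigma\mathbb Z^R\cap[-1,1]^R$.

\begin{lemma}
\label{lem:extend}
Given a subspace $F$ and $\theta\in\Theta$, a sum $X$ of at most $e^{C/\eta}$ matrices $v_jv_j'$ can be constructed such that, with $F[\theta]\doteq F+\ran X$, the following hold:
\begin{enumerate}
\item[\it (i)] $\ran X\perp F$, $\tr X\le1$, and $\|X\|\le\sigma^2$; and
\item[\it (ii)] if some $y\in\B$ with $y\perp F[\theta]$ satisfies $|\mu(yy')-\theta|_\infty\le3\sigma$, then $|\mu(X)-\theta|\le4\sqrt R\,\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $F_0\doteq F$. For $j=1,\dots,\lceil\sigma^{-2}\rceil$, let $X_j$ minimize $|\mu(\cdot)-\theta|$, to within $\sigma$, over the positive semidefinite matrices with trace at most one and range orthogonal to $F_{j-1}$. Then set $F_j\doteq F_{j-1}+\ran X_j$. By Lemma \ref{lem:search} in Appendix \ref{app:search}, $X_j$ can be taken to be a sum of at most $e^{C/\eta}$ rank one terms.

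Let $X$ be the average of the $X_j$. Their ranges are mutually orthogonal, which yields \emph{(i)}. For $y$ as in \emph{(ii)}, the matrix $yy'$ is admissible at every step. Hence, $|\mu(X_j)-\theta|\le3\sqrt R\,\sigma+\sigma$ for all $j$, and \emph{(ii)} follows by averaging.
\end{proof}

\subsection{Covering the ball by approximate orbits}

\begin{theorem}
\label{thm:cover}
Given $\eta\in(0,1)$ and a subspace $E_0$ of dimension $d$, define $Z\doteq\exp\big((d+1)^2\exp(C\eta^{-3})\big)$ for a sufficiently large $C$. Then, there exist finitely many points $r_a\in\B$ and functions $\Delta_a:\R^n\to\R$ such that the following hold:
\begin{enumerate}
\item[\it (i)] each $\Delta_a$ is a maximum of quadratics, and there are at most $Z$ quadratics in total;
\item[\it (ii)] $\min_a\Delta_a(x)\le0$ for all $x\in\B$;
\item[\it (iii)] if $x\in\B$ and $\Delta_a(x)\le1$, then $|Ux-r_a|\le7\eta$ for some $2\eta$-symmetry $U$ of $(\cM,E_0)$; and
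\item[\it (iv)] the $r_a$ and $\Delta_a$ can be computed in $ZS\log n\,\log(2/\beta)$ operations with failure probability at most $\beta\in(0,1)$, or deterministically in $ZSn\log n$ operations. All the $\Delta_a$ can then be evaluated at a point in $ZS$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{[Construction]} A \emph{schedule} is a nonempty sequence of at most $\lceil\eta^{-2}\rceil$ nonempty lists, each containing at most $\lceil\sigma^{-2}\rceil$ elements of $\Theta$. It defines subspaces $E_0\subset E_1\subset\cdots$ via Lemma \ref{lem:extend}, by
\[
E_j\doteq\widehat{E_{j-1}}\,[\theta_1][\theta_2]\cdots[\theta_l],
\]
in which $(\theta_1,\dots,\theta_l)$ is its $j$th list. Schedules with a common beginning share the corresponding subspaces. For a given schedule, let $E\subset F$ be the last two of the $E_j$. Let $\theta$ be its last target, and let $X$ be the matrix produced for that target. The first three conditions of \eqref{eq:flat} hold by Lemma \ref{lem:extend} \emph{(i)}. The schedule is \emph{accepted} if the fourth holds as well.

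For each accepted schedule, find $\bar y\in\cY$ by trying all signs in Lemma \ref{lem:flat} \emph{(i)}, and take an $\eta$-net of $E\cap\B$ from a cubic grid. An index $a$ consists of an accepted schedule and a point $z\in E\cap\B$ of its net. Let $r_a$ be the point of $\B$ nearest to $z+\bar y$. Writing $y_F\doteq x-P_Fx$, define
\[
\Delta_a(x)\doteq\max\left\{\frac{|P_Fx-z|^2}{4\eta^2},\ \frac{|\mu(y_Fy_F')-\theta|_\infty}{3\sigma}\right\}-1.
\]

\emph{(i)} Each $\Delta_a$ is a maximum of $2R+1$ quadratics. As $|\Theta|\le(3/\sigma)^R$, there are at most $\exp\exp(C/\eta)$ schedules. As $\dim E_j\le R\dim E_{j-1}+e^{C/\eta}$, every subspace has dimension at most $\bar d\doteq(d+1)\exp(C\eta^{-3})$. Each net has at most $(3\sqrt{\bar d}/\eta)^{\bar d}$ points, and the bound follows.

\emph{(ii)} Fix $x\in\B$. A schedule is built one list at a time. Start the $j$th list from $F\doteq\widehat{E_{j-1}}$. Select $\theta\in\Theta$ with $|\mu(y_Fy_F')-\theta|_\infty\le\sigma$, and append it to the list. End the list if $|y_F-y_{F[\theta]}|\le\sigma$, and otherwise repeat with $F[\theta]$ in place of $F$. The differences $y_F-y_{F[\theta]}$ are projections of $x$ onto mutually orthogonal subspaces, so the list ends within $\lceil\sigma^{-2}\rceil$ steps. Its last target satisfies
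\[
|\mu(y_{E_j}y_{E_j}')-\theta|_\infty\le3\sigma.
\]
Hence, the schedule built so far is accepted, by Lemma \ref{lem:extend} \emph{(ii)}.

By the same orthogonality, $|P_{E_j}x-P_{E_{j-1}}x|\le\eta$ for some $j\le\lceil\eta^{-2}\rceil$. End the schedule there, so that $E=E_{j-1}$ and $F=E_j$, and select $z$ within $\eta$ of $P_Ex$. Then, $|P_Fx-z|\le2\eta$, and $\Delta_a(x)\le0$.

\emph{(iii)} If $\Delta_a(x)\le1$, then $|P_Fx-z|\le3\eta$ and $y_F\in\cY$. Lemma \ref{lem:flat} \emph{(ii)} provides a $2\eta$-symmetry $U$ of $(\cM,E)$, and so of $(\cM,E_0)$, with $|Uy_F-\bar y|\le2\eta$. As $z\in E\cap\B$,
\[
|Ux-z-\bar y|\le|P_Fx-z|+|Uz-z|+|Uy_F-\bar y|\le7\eta.
\]
Replacing $z+\bar y$ by $r_a$ does not increase the distance to $Ux\in\B$.

\emph{(iv)} Subspaces are stored by orthonormal bases, and the quadratics are stored as the displayed expressions, without multiplying them out. By the counts in \emph{(i)}, after enlarging $C$, the construction uses at most $Z$ matrix-vector products, vector operations, and calls to Lemma \ref{lem:search}. Give each call failure probability $\beta/Z$. The stated costs follow after enlarging $C$ once more.
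\end{proof}

\begin{remark}
A doubly exponential number of points $r_a$ is necessary. Index the coordinates by the binary words of length at most $l\doteq\lfloor1/(100\eta)\rfloor$. Let $\cM$ consist of the two maps that append a letter, and their transposes, and let $E_0$ be spanned by the empty word. The two maps have orthogonal ranges, so induction shows that a $2\eta$-symmetry is within $2\eta+3j\eta$ of the identity on the span of the words of length $j$. For small $\eta$, the $r_a$ must therefore form a $\frac14$-net of a unit ball of dimension $2^l$.
\end{remark}

\section{Min-max-of-quadratics representation}
\label{sec:representation}

Theorem \ref{thm:cover} is now applied to each move in a discrete time approximation of the game. In this section, constants depend only on $p$ and $L$. Let $\cM$ consist of the $n\times n$ blocks of all $Q_i/L$ and $A_i/L$, together with their transposes. Let $E_*$ be the span of the $b_i$ and of the $n$-dimensional blocks of the $c_i$. Note that $m\le24p$ and $\dim E_*\le4p$.

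\subsection{Approximate game and its invariance}

Fix $N\in\mathbb N$ and $h\doteq t/N$. In round $j=0,\dots,N-1$, the maximizing player selects $w_j\in\B$, and the minimizing player then selects $u_j\in\B$. The state evolves by
\[
x_{j+1}=x_j+hf(x_j,u_j,w_j),\qquad x_0=x.
\]
The payoff is $\cG$, evaluated on the piecewise affine interpolant of the $q(x_j,0,0)$. Write $(z_0,\dots,z_{2N})\doteq(x,w_0,u_0,\dots,w_{N-1},u_{N-1})$, and denote this payoff by $V_{2N}(z_0,\dots,z_{2N})$. The values of the subgames are given by
\begin{equation}
V_{j-1}(z_0,\dots,z_{j-1})\doteq
\begin{cases}
\max_{z\in\B}V_j(z_0,\dots,z_{j-1},z),& j\text{ odd},\\
\min_{z\in\B}V_j(z_0,\dots,z_{j-1},z),& j\text{ even}.
\end{cases}
\label{eq:recursion}
\end{equation}

\begin{lemma}
\label{lem:discrete}
$|W(x)-V_0(x)|\le CN^{-1/2}$ for all $x\in\B$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:discrete}.
\end{proof}

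\begin{lemma}
\label{lem:invariance}
Given $0\le j\le2N$, points $z_0,\dots,z_j,\tilde z_0,\dots,\tilde z_j\in\B$, and an $\eta$-symmetry $U$ of $(\cM,E_*)$,
\[
|V_j(z_0,\dots,z_j)-V_j(\tilde z_0,\dots,\tilde z_j)|\le C\Big(\eta+\max_{l\le j}|Uz_l-\tilde z_l|\Big),
\]
in which $C$ is independent of $j$ and $N$.
\end{lemma}

\begin{proof}
Let $U$ act on each of the three blocks of $v\in\R^{3n}$. By \eqref{eq:data} and \eqref{eq:assumptions}, the discrete trajectories remain in a ball of radius $C$, on which $|q(Uv)-q(v)|\le C\eta$ and $|f(Uv)-Uf(v)|\le C\eta$.

Fix $j=2N$, and let $e$ denote the bracket in the statement. The two trajectories satisfy
\[
|Ux_{l+1}-\tilde x_{l+1}|\le(1+Ch)\,|Ux_l-\tilde x_l|+Che.
\]
Hence, $|Ux_l-\tilde x_l|\le Ce$ and $|q(x_l,0,0)-q(\tilde x_l,0,0)|\le Ce$ for all $l$. The claim for $j=2N$ follows, as $\cG$ is Lipschitz. It passes from $j$ to $j-1$, with the same constant, by setting $\tilde z_j\doteq Uz_j$ in \eqref{eq:recursion} and noting that $U\B=\B$.
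\end{proof}

\subsection{Representation and computation of the value}

\begin{theorem}
\label{thm:main}
Given $p$ and $L$, there exists $C$ such that the following hold for every $n\ge2$, every game satisfying \eqref{eq:data}--\eqref{eq:value}, and every $\eps\in(0,1)$, with $Z_\eps\doteq\exp\exp(C\eps^{-9})$:
\begin{enumerate}
\item[\it (i)] there exist at most $Z_\eps$ quadratics $\pi_{ab}$ such that
\[
\Big|\,W(x)-\min_a\max_b\pi_{ab}(x)\,\Big|\le\eps\qquad\forall\,x\in\B;
\]
\item[\it (ii)] they can be computed in $Z_\eps S\log n$ operations with probability at least $0.99$, or deterministically in $Z_\eps Sn\log n$ operations; and
\item[\it (iii)] the representation can then be evaluated at any $x\in\B$ in $Z_\eps S$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:discrete}, fix $N\le C\eps^{-2}$ such that $|W-V_0|\le\eps/2$ on $\B$. Fix $\eta\in(0,1)$, to be selected below.

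\emph{[Reduction of one move]} Fix $j\ge1$ and a history $z_0,\dots,z_{j-1}\in\B$. Apply Theorem \ref{thm:cover} with $E_0\doteq E_*+\operatorname{span}\{z_0,\dots,z_{j-1}\}$, so that $d\le4p+2N$. For each $z\in\B$, assertions \emph{(ii)} and \emph{(iii)} there provide an index $a$ and a $2\eta$-symmetry of $(\cM,E_0)$. This symmetry moves each of $z_0,\dots,z_{j-1}$ by at most $2\eta$, and takes $z$ to within $7\eta$ of $r_a$. By Lemma \ref{lem:invariance},
\[
|V_j(z_0,\dots,z_{j-1},z)-V_j(z_0,\dots,z_{j-1},r_a)|\le C\eta.
\]
Hence, restricting the maximum or minimum in \eqref{eq:recursion} to the points $r_a$ changes it by at most $C\eta$.

\emph{[Evaluation at a point]} Evaluate \eqref{eq:recursion} recursively, making this restriction at every history encountered. Maxima and minima are nonexpansive in the sup norm, so the result is within $CN\eta$ of $V_0$. The recursion tree has depth $2N$ and branching at most $Z$, with $Z$ as in Theorem \ref{thm:cover} for $d=4p+2N$.

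\emph{[Representation]} Apply Theorem \ref{thm:cover} once more, with $E_0\doteq E_*$, and let $\nu_a$ be the computed approximation of $V_0(r_a)$. Lemma \ref{lem:invariance} with $U=I$ bounds the oscillation of $V_0$ on $\B$ by a constant $\Lambda$. Define
\[
\widetilde W(x)\doteq\min_a\,\max\{\nu_a,\ \nu_a+\Lambda\,\Delta_a(x)\},
\]
which is a minimum of maxima of quadratics. Fix $x\in\B$. If $\Delta_a(x)\le1$, then $|\nu_a-V_0(x)|\le CN\eta$, by Theorem \ref{thm:cover} \emph{(iii)} and Lemma \ref{lem:invariance}. If $\Delta_a(x)>1$, then $\nu_a+\Lambda\Delta_a(x)\ge V_0(x)-CN\eta$. Hence, every term in the minimum is at least $V_0(x)-CN\eta$. Some index has $\Delta_a(x)\le0$, and its term is at most $V_0(x)+CN\eta$. Selecting $\eta\doteq\eps/(2CN)$ therefore yields $|\widetilde W-W|\le\eps$ on $\B$.

\emph{[Cost]} Theorem \ref{thm:cover} is invoked at most $Z^{2N+1}$ times. Give each invocation failure probability $Z^{-2N-1}/100$. As $N\le C\eps^{-2}$ and $\eta^{-3}\le C\eps^{-9}$, it follows that $Z^{CN}\le\exp\exp(C\eps^{-9})$, and all three bounds follow.
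\end{proof}

\begin{remark}
Beyond Lemma \ref{lem:discrete}, the dynamics enter only via Lemma \ref{lem:invariance}. The proof therefore also applies to any fixed sequence of minima and maxima, over unit balls, of a Lipschitz function of a fixed number of quadratics with bounded matrices and linear terms. For fixed additive accuracy, this extends the tractability established in \cite{B:93,GP:05} to alternating optimizations.
\end{remark}

\section{Necessity of the double exponential}
\label{sec:hard}

The lower bound rests on the following observation. In $K$ rounds, a disturbance can force a vector to lie near a cube of dimension $2^K$, even though only a fixed number of quadratic functions are monitored.

Fix $K\in\mathbb N$ and $\nu\doteq2^K$. Index the coordinates of $\R^\nu$ by the residues modulo $\nu$, and define
\[
\cK\doteq[-\nu^{-1/2},\nu^{-1/2}]^\nu,
\qquad
(T_\iota y)_r\doteq y_{2r+\iota},\quad\iota\in\{0,1\}.
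\]
The cube $\cK$ lies in the unit ball, $T_\iota\cK\subset\cK$, and $\|T_\iota\|=\sqrt2$. For $0\le j\le K$, let $\Pi_j$ be the orthogonal projection that averages over each residue class modulo $2^j$, and define $d_j(y)\doteq\dist(\Pi_jy,\cK)$.

\begin{lemma}
\label{lem:cube}
Each $d_j$ is $1$-Lipschitz, $d_K=\dist(\cdot,\cK)$, and $d_0(y)\le\max\{|y|-1,0\}$. Furthermore, $\max_\iota d_{j-1}(T_\iota y)\ge d_j(y)$ for $1\le j\le K$.
\end{lemma}

\begin{proof}
The first three assertions are immediate. The quantity $d_j(y)^2$ is the average, over the classes modulo $2^j$, of $\nu\max\{|\bar y|-\nu^{-1/2},0\}^2$, where $\bar y$ is the mean of $y$ on the class. The mean of $T_\iota y$ on the class $r$ modulo $2^{j-1}$ equals the mean of $y$ on the class $2r+\iota$ modulo $2^j$. Hence, $d_j(y)^2=\frac12d_{j-1}(T_0y)^2+\frac12d_{j-1}(T_1y)^2$.
\end{proof}

By \cite{BK:99}, there exists $\gamma_0>0$ for which the following is NP-hard: given a cubic graph on $\nu_0$ vertices and an integer $\kappa$, distinguish a maximum cut of at least $\kappa$ from one of at most $\kappa-\gamma_0\nu_0$. Add isolated vertices to reach $\nu=2^K<2\nu_0$ vertices, and let $Q$ be one sixth of the graph Laplacian, so that $0\preceq Q\preceq I$. By convexity, the maximum of $\langle y,Qy\rangle$ on $\cK$ is $2/(3\nu)$ times the maximum cut. It is therefore NP-hard, for an absolute constant $\gamma>0$ and a given rational $\theta_0\in[0,1]$, to distinguish between
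\begin{equation}
\text{(I)}\ \ \max_{y\in\cK}\,\langle y,Qy\rangle\ge\theta_0,
\qquad
\text{(II)}\ \ \max_{y\in\cK}\,\langle y,Qy\rangle\le\theta_0-\gamma.
\label{eq:gap}
\end{equation}
The exponential time hypothesis \cite{IP:01} implies that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$.

\begin{theorem}
\label{thm:hard}
There exist absolute constants $L$ and $c_0>0$ such that the following hold with $p=22$:
\begin{enumerate}
\item[\it (i)] it is NP-hard to compute $W(0)$ to within $(\log_2n)^{-15}/20000$, even if the dynamics are linear and time invariant, and the payoff is the largest violation of explicit time-varying state constraints; and
\item[\it (ii)] under the exponential time hypothesis, no algorithm computes $W(0)$ to within $\eps$, for all such games and all $\eps$, in time $\exp\exp(c_0\eps^{-1/15})\,n^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} Fix an instance of \eqref{eq:gap}, with $K$ sufficiently large. Define
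\[
\ell\doteq1/(K+1),\qquad\Lambda\doteq4/\ell^2,\qquad\rho\doteq\ell^4/80.
\]
The minimizing player drives two registers $a^0,a^1\in\R^\nu$, and the maximizing player drives a scalar $c$. All states start at zero, and
\[
\dot a^i=v^i,\qquad\dot v^i=u^i,\qquad\dot c=w,
\qquad|u^0|^2+|u^1|^2\le1,\quad|w|\le1.
\]
Hence, $n=4\nu+1$. The horizon $[0,1]$ is divided into stages $[j\ell,(j+1)\ell]$, $j=0,\dots,K$. Let $\chi_s$ vanish on the first half of each stage, and be a symmetric tent of height one on the second half. Define $T(c)\doteq(1-\lambda)T_0+\lambda T_1$, in which $\lambda$ is $2c/\ell$ truncated to $[0,1]$. The state constraints require the following quantities to be nonpositive:
\begin{equation}
\begin{array}{ll}
|a^0_s|^2-\rho^2,\quad|a^1_s|^2-\rho^2,& s\in[0,1],\\[1mm]
\theta_0\rho^2-\langle a^0_s,Qa^0_s\rangle,& s=\ell,\\[1mm]
|v^{1-i}_s|^2,\quad\big|v^i_s/\Lambda-\chi_s\,(T(c_s)\,a^{1-i}_s-a^i_s)\big|^2,\quad& s\text{ in stage }j\ge1,\ \ i\doteq j\bmod2.
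\end{array}
\label{eq:constraints}
\end{equation}
That is, in each stage after the first, one register is held fixed while the other relaxes to its image under $T(c)$. The payoff is $\ell$ times the largest quantity in \eqref{eq:constraints}.

These quantities are functions of $22$ quadratics. They are $c$, the form $\langle a^0,Qa^0\rangle$, and, for each $i$, the ten inner products among $v^i$, $a^i$, $T_0a^{1-i}$, $T_1a^{1-i}$. All of them lie in $[-2,2]$ along trajectories from the origin, and so may be truncated to that interval in the definition of $\cG$. The factor $\ell$ compensates for the slope of $\lambda$. Hence, \eqref{eq:assumptions} holds with an absolute constant $L$. The data are rational and computable in polynomial time.

\emph{[Case (I)]} Let $y\in\cK$ be a maximizer in \eqref{eq:gap}. In stage $0$, the minimizing player brings $a^0$ to rest at $\rho y$, using accelerations of size at most $4\rho/\ell^2\le1$. In each later stage, it enforces
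\[
v^{1-i}=0,\qquad v^i=\Lambda\chi\,(T(c)\,a^{1-i}-a^i).
\]
Both registers remain in the convex set $\rho\cK$, so $|v^i|\le2\Lambda\rho$. The velocities vanish at the ends of each stage, and
\[
|\dot v^i|\le\Lambda\big(2\rho\,|\dot\chi|+2\rho\,|\dot\lambda|+|v^i|\big)\le\Lambda\rho\,(12/\ell+8/\ell^2)\le1
\]
almost everywhere. This defines an admissible nonanticipative strategy that satisfies every constraint. Hence, $W(0)\le0$.

\emph{[Case (II)]} Fix any nonanticipative strategy. Let $y_j$ denote the value of $a^{j\bmod2}/\rho$ at the end of stage $j$. The disturbance is built stage by stage, and is zero in stage $0$. At the start of stage $j\ge1$, select $\iota$ to maximize $d_{K-j}(T_\iota y_{j-1})$. Move $c$ to $\iota\ell/2$ during the first half of the stage, and hold it there during the second half.

Suppose that every quantity in \eqref{eq:constraints} is at most $(\ell^3\rho)^2$. Then, both registers have norm at most $(1+\ell^3)\rho$, and $\langle y_0,Qy_0\rangle\ge\theta_0-\ell^6$. Comparing $y_0$ with its nearest point in $\cK$ yields
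\[
d_K(y_0)\ge\frac{\gamma-\ell^6}{2+\ell^3}\ge\frac\gamma3.
\]
In stage $j\ge1$, the vector $a^{1-i}/\rho$ remains within $\ell^4$ of $y_{j-1}$. Hence, $b\doteq a^i/\rho$ satisfies
\[
\dot b=\Lambda\chi\,(T_\iota y_{j-1}-b)+e,\qquad|e|\le\Lambda(\ell^3+\sqrt2\,\ell^4)\le12\,\ell.
\]
The integral of $\Lambda\chi$ over a stage is $1/\ell$, so $|y_j-T_\iota y_{j-1}|\le5\exp(-1/\ell)+12\ell^2\le C\ell^2$. Lemma \ref{lem:cube} thus gives $d_{K-j}(y_j)\ge d_{K-j+1}(y_{j-1})-C\ell^2$. Summing over $j$,
\[
\ell^3\ge d_0(y_K)\ge\gamma/3-C\ell,
\]
which is false for large $K$. Consequently, $W(0)\ge\ell\,(\ell^3\rho)^2=\ell^{15}/6400$. As $\log_2n\ge1/\ell$, the stated accuracy distinguishes the two cases.

\emph{(ii)} For the accuracy $\eps$ in \emph{(i)}, $\exp\exp(c_0\eps^{-1/15})\le\exp(n^{3c_0})$. A 3-SAT instance on $N$ variables yields a game with $n\le N^C$. For sufficiently small $c_0$, such an algorithm would therefore solve 3-SAT in time $2^{o(N)}$.
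\end{proof}

\begin{remark}
The reduction is deterministic and uses only rational data. Assertion \emph{(ii)} therefore applies to randomized algorithms, and to the real arithmetic model of Theorem \ref{thm:main}, under the exponential time hypothesis for those models.
\end{remark}

\section{Illustrative example}
\label{sec:example}

A simple obstacle problem shows why two familiar reductions cannot replace Theorem \ref{thm:cover}. Let $e_1$ be the first coordinate vector, and consider
\[
\dot\xi=\operatorname{diag}(1,\beta_2,\dots,\beta_n)\,u,\qquad\xi_0=e_1,\qquad t=2\pi,
\]
with $\beta_i\in[0,1]$ and no disturbance. The objective is to reach $-e_1$ without entering the open unit ball, and the payoff is $\max\{|\xi_t+e_1|^2,\ \max_s(1-|\xi_s|^2)\}$.

{\bf Case I:} \emph{Some $\beta_i$ equals one.} A half circle is admissible, so $W(e_1)=0$.

{\bf Case II:} \emph{All $\beta_i$ are at most $1/(4\pi)$.} The component of $\xi_s$ orthogonal to $e_1$ has norm at most $\frac12$. The first coordinate either vanishes at some time or remains positive, so $W(e_1)\ge\frac34$.

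The line through $e_1$ is invariant under all the matrices involved, and contains the initial state and the target. Projection onto this Krylov subspace gives the value one in both cases. Meanwhile, the trajectories $(\cos\frac s2\pm\sin\frac s2)\,e_1$ are admissible in both cases and end at $-e_1$, and their values of $1-|\xi_s|^2$ cancel. Any weighted sum of the quadratics in the payoff is thus nonpositive on one of them. Hence, selecting the weights before the control, as in the lower value of \cite{DMC:19}, gives at most zero in both cases. The cases differ only in directions that the initial state does not excite, and Lemma \ref{lem:extend} is the step that finds such directions.

\section{Conclusions}
\label{sec:conclusions}

A min-max-of-quadratics representation, of size independent of the dimension, is developed for differential games whose nonlinearities and state constraints act through a fixed number of quadratic functions. For bounded data and fixed additive accuracy, it is computable in nearly linear time. Its cost is doubly exponential in a power of $1/\eps$, which is unavoidable under the exponential time hypothesis. The optimal power lies between $1/15$ and $9$, and is not determined here.

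\appendix

\section{Low rank moment matching}
\label{app:search}

The following is the conditional gradient method of \cite{H:08}, in the notation of Section \ref{sec:symmetry}.

\begin{lemma}
\label{lem:search}
Given a subspace $F$ and $\theta\in\Theta$, define $\mathcal X\doteq\{X\succeq0:\ \tr X\le1,\ \ran X\perp F\}$. Then, $|\mu(\cdot)-\theta|$ is minimized over $\mathcal X$, to within $\sigma$, by a sum of at most $e^{C/\eta}$ matrices $v_jv_j'$. This sum can be computed in $e^{C/\eta}(1+\dim F)\,S\log n\,\log(2/\beta)$ operations, with failure probability at most $\beta$. It can be computed deterministically with $n$ in place of $\log(2/\beta)$.
\end{lemma}

\begin{proof}
Define $\varphi(X)\doteq|\mu(X)-\theta|^2$, with minimum $\varphi_*$ on $\mathcal X$, and set $\alpha\doteq\sigma^2/(10R)$. Starting from $X=0$, repeatedly replace $X$ by $(1-\alpha)X+\alpha vv'$, where $vv'\in\mathcal X$ minimizes the linearization of $\varphi$ at $X$ to within $\alpha$. The set $\mu(\mathcal X)$ has diameter at most $2\sqrt R$. By convexity, the gap $e\doteq\varphi(X)-\varphi_*$ is therefore replaced by at most $(1-\alpha)e+(4R+1)\alpha^2$. Initially $e\le R$, so $e\le\sigma^2$ after $\lceil\alpha^{-1}\log(2R/\sigma^2)\rceil$ steps, as required.

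The symmetric gradient $G$ of $\varphi$ has norm at most $4R$. Define $H\doteq4RI-(I-P_F)G(I-P_F)$, so that $0\preceq H\preceq8RI$. Take a unit vector whose Rayleigh quotient for $H$ is within $\alpha$ of $\|H\|$. Either its projection onto $F^\perp$, or zero, is a suitable $v$.

Such a vector is found by the power method. Let the unit vector $y$ have inner product at least $(2n)^{-1/2}$ in modulus with a leading unit eigenvector of $H\neq0$. As $j\mapsto y'H^jy$ is log-convex, the Rayleigh quotient of $H^jy$ is at least
\[
(y'H^{2j}y)^{1/(2j)}\ge\|H\|\,(2n)^{-1/(2j)}\ge\|H\|-4R\log(2n)/j.
\]
Hence, $e^{C/\eta}\log n$ multiplications by $H$ suffice. Some coordinate vector is a suitable $y$. By the Paley-Zygmund inequality, so is a normalized random sign vector, with probability at least $\frac1{12}$. Trying all coordinate vectors, or sufficiently many independent sign vectors, gives the stated costs.
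\end{proof}

\section{Proof of Lemma \ref{lem:discrete}}
\label{app:discrete}

The argument is the extremal aiming of Krasovskii and Subbotin \cite{KS:88}.

\begin{proof}
The continuous and discrete games are played side by side. Define $r_j\doteq\xi_{jh}-x_j$ and $H_j(u,w)\doteq\langle r_j,f(x_j,u,w)\rangle$. Suppose that, for every $j$,
\begin{equation}
H_j(u_s,w_s)\le H_j(u_j,w_j)\qquad\text{for almost all }s\in[jh,(j+1)h].
\label{eq:aim}
\end{equation}
As $f$ is bounded and Lipschitz on the relevant ball, $|r_{j+1}|^2\le(1+Ch)|r_j|^2+Ch^2$. Hence, $|r_j|\le C\sqrt h$ for all $j$, and the two payoffs differ by at most $C\sqrt h$.

\emph{[Upper bound on $W$]} Let $w_j$ maximize $\min_uH_j(u,\cdot)$, and let $u_j$ be an optimal reply in \eqref{eq:recursion}. Let $u_s$ minimize $H_j(\cdot,w_s)$, via a Borel selection. This defines a nonanticipative strategy, and
\[
H_j(u_s,w_s)\le\max_w\min_uH_j(u,w)\le H_j(u_j,w_j),
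\]
which is \eqref{eq:aim}. The discrete payoff is at most $V_0(x)$, so $W(x)\le V_0(x)+C\sqrt h$.

\emph{[Lower bound on $W$]} Fix any nonanticipative strategy, and build the disturbance one interval at a time. Let $w_j$ be an optimal move in \eqref{eq:recursion}, and let $u_j$ maximize $H_j(\cdot,w_j)$. On the $j$th interval, let $w_s$ be a constant minimizer of $\max_uH_j(u,\cdot)$. Then,
\[
H_j(u_s,w_s)\le\min_w\max_uH_j(u,w)\le H_j(u_j,w_j),
\]
which is again \eqref{eq:aim}. The discrete payoff is at least $V_0(x)$, so $W(x)\ge V_0(x)-C\sqrt h$.
\end{proof}

\end{document}
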